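# Large deviations of labeled island particle models and their iterated logarithmic speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The labeled island particle algorithm runs $N_1$ interacting particle filters of $N_2$ particles each, in order to estimate a random environment together with the filter of a process evolving in it. We ask how unlikely it is that a positive proportion of the islands carry filters that no environment could have produced.

We answer this for models on compact spaces, with continuous positive potentials and transition densities, whose labels enter any given open set in one step with probability bounded below. Let $N_1=N^\alpha$ and $N_2=N^{1-\alpha}$. If $1/2\le\alpha<1$, the estimator at time $n$ satisfies a large deviation principle at each of the $n$ speeds $N_1\log N_2,\ N_1\log\log N_2,\dots$. At the $j$-th speed, the rate is the proportion of islands whose error can be traced back $j$ steps and no further, and it is infinite if a positive proportion need a more recent error. If $0<\alpha<1/2$, the estimator satisfies a principle at speed $N_2$, whose rate function is given by a Steiner tree problem.

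The iterated logarithms also appear in a non-asymptotic inequality, which only requires potentials bounded above and below. Under this last condition, stratified or systematic selection of the islands makes the error of the inner filters concentrate at speed $N_1N_2$. The double bootstrap is covered as the case without labels.

## Introduction

A process evolving in an unknown environment, such as an aircraft in an unknown wind, is naturally filtered on two levels. One samples histories of the environment, and attaches to each of them a particle filter for the process. Ichard and Vergé [10] call such a filter an island, and its environment a label. Their algorithm selects among $N_1$ islands, and then among the $N_2$ particles of each island. They give $\mathbb L^p$ bounds of order $N_1^{-1/2}+N_2^{-1/2}$, and deduce almost sure convergence for every splitting $N_1=N^\alpha$, $N_2=N^{1-\alpha}$ of a budget $N$. The underlying Feynman–Kac model is due to Del Moral [2], and a scheme of the same kind was proposed by Johansen, Whiteley and Doucet [11]. Without labels, one recovers the double bootstrap of Vergé et al. [12].

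This algorithm can go wrong in two ways. It may sample atypical labels, as it would even with exact inner filters. It may also fill a positive proportion of its islands with filters that no history of the environment could have produced. The second failure is due to the inner particles, and it is the only possible one when there are no labels. Our question is how unlikely it is.

For one level of particles, large deviations were obtained by Del Moral and Guionnet [3], moderate deviations by Douc, Guillin and Najim [7], and concentration inequalities by Del Moral and Rio [5]. Treating each island as one particle gives bounds of the form $e^{-cN_1}$. For the double bootstrap, Del Moral, Moulines, Olsson and Vergé [4] bound the probability that some island deviates by $\varepsilon$ by $c_1N_1e^{-c_2N_2\varepsilon^2}$. They also prove a central limit theorem at rate $\sqrt{N_1N_2}$. That theorem, like the multilevel large deviations of Dawson and Gärtner [1], suggests a probability $e^{-cN_1N_2}$. We know of no earlier result that determines the correct order.

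In this article we show that the product $N_1N_2$ is in general the wrong speed. A few islands can suffer a sampling accident, and selection can then spread it through the population. Each generation available for the spreading replaces the cost per island by its logarithm. Under the compactness and positivity condition (R) of Section 3, an error that can be traced back $j\ge1$ steps, and no further, has a probability whose logarithm is of order
$$-\big(N_2+N_1\underbrace{\log\cdots\log}_{j\text{ times}}N_2\big),$$
in whatever way $N_1$ and $N_2$ tend to infinity. For each splitting of the budget considered in [10], we obtain the exact rate functions.

The optimization over generation sizes that produces iterated logarithms is known in another setting. It governs the largest neighbourhoods of sparse random graphs, see Garapaty et al. [9] and Frieze and Raut [8]. Our principle at speed $N_1N_2$ has the form found in [1], and is included for completeness.

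The model is recalled in Section 1, and non-asymptotic bounds on arbitrary state spaces are proved in Section 2. Section 3 contains the large deviation principles. Section 4 shows that all the speeds occur in ordinary models.

## 1 Labeled islands in random media

We begin with an example on which the results can be read, and then fix the notations and the model.

### 1.1 Example of a two-state process

Let $\rho>0$ and $\sigma\ge0$ satisfy $\rho+\sigma<1$. The labels $\Theta_p$ are independent and uniform on $[-\sigma,\sigma]$. Given the labels, $X_p\in\{-1,1\}$ is the Markov chain with
$$\mathbb E[X_0\mid\Theta]=\Theta_0,\qquad \mathbb E[X_p\mid X_{p-1},\Theta]=\rho X_{p-1}+\Theta_p. \tag{1}$$
All potentials are equal to one.

When $\sigma=0$, the average $\bar X_n$ of all $N_1N_2$ particles is centred, and its variance is $O(1/(N_1N_2))$. We shall see that, nevertheless, for $n\ge1$, $N_1\ge N_2\to\infty$ and $0<t<\rho^n$,
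$$\log\mathbb P(\bar X_n\ge t)\sim-\frac{t}{\rho^n}\,N_1\underbrace{\log\cdots\log}_{n\text{ times}}N_2. \tag{2}$$

### 1.2 Notations

We write $\mathcal P(\mathsf E)$ for the probability measures on $\mathsf E$, $\mu(f)$ for an integral, and $\mathrm{Ent}(\mu\mid\nu)$ for relative entropy. Limits are taken along a sequence on which both $N_1$ and $N_2$ tend to infinity. The relation $a\asymp b$ means that $a/b$ eventually lies between two positive constants. We set
$$L_0=N_2,\qquad L_{j+1}=\log L_j .$$

Random elements $\Lambda$ of a compact metric space satisfy the *large deviation principle* (LDP) with speed $s$ and rate function $I$ if the following two bounds hold at every point $\Gamma$.

- *Lower bound.* Every neighbourhood $\mathcal O$ of $\Gamma$ satisfies $\liminf s^{-1}\log\mathbb P(\Lambda\in\mathcal O)\ge-I(\Gamma)$.
- *Upper bound.* For every $b<I(\Gamma)$, some neighbourhood $\mathcal O$ of $\Gamma$ satisfies $\limsup s^{-1}\log\mathbb P(\Lambda\in\mathcal O)\le-b$.

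By compactness, this is equivalent to the usual bounds for open and closed sets with a good rate function [6, Section 4.1.2].

We use two classical results. Hoeffding's inequality says that the mean of $N$ independent variables with values in $[-a,a]$ deviates from its expectation by more than $r$ with probability at most $2e^{-Nr^2/(2a^2)}$. Sanov's theorem [6, Theorem 6.2.10] says that the empirical measure of $N$ independent samples from a law $\lambda$ on a compact metric space satisfies the LDP in the weak topology, with speed $N$ and rate function $\mathrm{Ent}(\cdot\mid\lambda)$.

### 1.3 The model and the algorithm

The labels form a Markov chain on $\mathsf E^\Theta$, with initial law $\eta_0^\Theta$ and kernels $M_p^\Theta$. Given the labels, the process is a Markov chain on $\mathsf E^X$, with initial law $\eta^X_{\theta_0}$ and kernels $M^X_{\theta_p,p}$. We fix a horizon $n\ge1$, and always assume that the potentials satisfy
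$$1\le G_p(\theta,x)\le g<\infty . \tag{G}$$
Up to multiplying each potential by a constant, this is condition $(\overline G)$ of [10] on a finite horizon.

The state of an island is a point $y=(\theta,\mu)$ of $\overline{\mathsf E}=\mathsf E^\Theta\times\mathcal P(\mathsf E^X)$. Its potential and its exact update with a new label $\theta'$ are
$$\overline G_p(y)=\int G_p(\theta,x)\,\mu(dx),\qquad 
\Phi_{p+1}(y,\theta')=\frac1{\overline G_p(y)}\int\mu(dx)\,G_p(\theta,x)\,M^X_{\theta',p+1}(x,\cdot).$$
We also write $M_p^\Theta(y,\cdot)$ for $M_p^\Theta(\theta,\cdot)$.

To treat time $0$ like the other times, we add a time $-1$ with a single state $\partial$. We set $\overline G_{-1}=1$, $M_0^\Theta(\partial,\cdot)=\eta_0^\Theta$ and $\Phi_0(\partial,\theta)=\eta^X_\theta$. The state space at time $p$ is denoted by $\overline{\mathsf E}_p$, so that $\overline{\mathsf E}_{-1}=\{\partial\}$ and $\overline{\mathsf E}_p=\overline{\mathsf E}$ for $p\ge0$.

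Applying exact updates from $\partial$ along the labels $\theta_{0:n}$ gives the *quenched measure* $\eta^X_{\theta_{0:n},n}$. The target $\overline\eta_n$ is the law of $(\theta_n,\eta^X_{\theta_{0:n},n})$ when the law of the labels is reweighted by $\prod_{p<n}\overline G_p(\theta_p,\eta^X_{\theta_{0:p},p})$.

Let $\tilde M_p(y,\cdot)$ be the law of $(\theta',\mu')$, where $\theta'\sim M_p^\Theta(y,\cdot)$ and $\mu'$ is the empirical measure of $N_2$ independent samples from $\Phi_p(y,\theta')$. We call a Markov chain with kernels $\tilde M_p$ a *lone island*.

The algorithm [10, Algorithm 2] starts from $N_1$ copies of $\partial$. Let $\mathcal F_p$ be its history up to time $p$. Given $\mathcal F_{p-1}$, and independently for $i=1,\dots,N_1$, island $i$ chooses the parent $a$ with probability
$$W^a_{p-1}=\frac{\overline G_{p-1}(Z^a_{p-1})}{\sum_{a'}\overline G_{p-1}(Z^{a'}_{p-1})}\in\Big[\frac1{gN_1},\frac g{N_1}\Big], \tag{3}$$
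and then draws its state $Z_p^i=(\theta_p^i,\mu_p^i)$ from $\tilde M_p(Z^a_{p-1},\cdot)$. The estimator of $\overline\eta_n$, denoted by $\tilde\eta_n^{N_1}$ in [10], is
$$\Lambda_n=\frac1{N_1}\sum_{i=1}^{N_1}\delta_{Z_n^i}.$$

## 2 Exponential bounds

In this section the state spaces are arbitrary measurable spaces, and only (G) is assumed.

### 2.1 From one island to the population

For $u\ge0$, set $\ell_0(u)=u$ and $\ell_{j+1}(u)=\log(1+\ell_j(u)/g)$. For fixed $c>0$ and $j\ge1$, induction gives
$$\ell_j(cN_2)=L_j+O(1). \tag{4}$$

**Theorem 2.1.** *Let $0\le j\le n$ and $u\ge0$. Let $B$ be a measurable set of trajectories $(z_{n-j-1},\dots,z_n)$. Suppose that a lone island, started from any state at time $n-j-1$, has its trajectory in $B$ with probability at most $e^{-2u}$. Let $T$ be the number of islands at time $n$ whose ancestral line belongs to $B$. Then, for all $N_1,N_2$ and $\delta>0$,*
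$$\mathbb P(T\ge1)\le g^jN_1e^{-2u},\qquad 
\mathbb P(T\ge\delta N_1)\le\exp\big(-N_1[\delta\,\ell_j(u)-e^{-u}]\big).$$
*Both bounds also hold conditionally on $\mathcal F_{n-j-1}$.*

*Proof.* Let $h_p(z_{n-j-1},\dots,z_p)$ be the probability that a lone island continuing this path has its trajectory in $B$. Let $h_p^i$ be the value of $h_p$ on the ancestral line of island $i$ at time $p$, and put $H_p=\sum_ih_p^i$. Then $H_n=T$.

Given $\mathcal F_{p-1}$, the $h_p^i$ are independent, take values in $[0,1]$, and have mean $\sum_aW^a_{p-1}h^a_{p-1}$. By (3) and the hypothesis,
$$\mathbb E[H_p\mid\mathcal F_{p-1}]\le gH_{p-1},\qquad \mathbb E[H_{n-j}\mid\mathcal F_{n-j-1}]\le N_1e^{-2u}. \tag{5}$$
Hence $\mathbb E[T\mid\mathcal F_{n-j-1}]\le g^jN_1e^{-2u}$, which gives the first bound.

For $s\ge0$ and $h\in[0,1]$, convexity gives $e^{sh}\le1+(e^s-1)h$. Therefore
$$\mathbb E[e^{sH_p}\mid\mathcal F_{p-1}]\le\exp\big((e^s-1)\,\mathbb E[H_p\mid\mathcal F_{p-1}]\big).$$
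We apply this at times $n,n-1,\dots,n-j$, using (5) and the identity $g(e^{\ell_{i+1}(u)}-1)=\ell_i(u)$. This yields
$$\mathbb E[e^{\ell_j(u)T}\mid\mathcal F_{n-j-1}]\le\mathbb E[e^{uH_{n-j}}\mid\mathcal F_{n-j-1}]\le\exp(N_1e^{-u}).$$
Markov's inequality gives the second bound. ∎

### 2.2 Bound on the inner error

Let $\psi$ be a measurable function on $\mathsf E^X$ with oscillation at most one. Let $\theta^i_{0:n}$ be the labels along the ancestral line of island $i$. The *inner error* is
$$D_n=\frac1{N_1}\sum_{i=1}^{N_1}\big|\mu_n^i(\psi)-\eta^X_{\theta^i_{0:n},n}(\psi)\big| .$$
When there are no labels, $D_n$ bounds the whole error of the double bootstrap estimate of $\eta^X_n(\psi)$.

**Corollary 2.2.** *Let $\varepsilon,\delta>0$, and suppose that*
$$u=\frac{N_2\,\varepsilon^2}{4(n+1)^2g^{2n}}-\frac12\log(2n+2)$$
*is nonnegative. Then*
$$\mathbb P(D_n\ge\varepsilon+\delta)\le\min\Big\{g^nN_1e^{-2u},\ \exp\big(-N_1[\delta\,\ell_n(u)-e^{-u}]\big)\Big\}.$$

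*Proof.* Consider a lone island $Z_p=(\theta_p,\mu_p)$ started from $\partial$. Its particles do not influence its labels, so we may condition on $\theta_{0:n}$. Define
$$\nu_p=\Phi_p(Z_{p-1},\theta_p),\qquad \psi_n=\psi-\eta^X_{\theta_{0:n},n}(\psi),\qquad \psi_{p-1}=G_{p-1}(\theta_{p-1},\cdot)\,M^X_{\theta_p,p}\psi_p .$$
Then $|\psi_p|\le g^n$ and $\nu_0(\psi_0)=0$. For $p\ge1$ we have $\nu_p(\psi_p)=\mu_{p-1}(\psi_{p-1})/\overline G_{p-1}(Z_{p-1})$, and the denominator is at least one. It follows that
$$|\mu_n(\psi_n)|\le\sum_{p=0}^n|(\mu_p-\nu_p)(\psi_p)| .$$
Hoeffding's inequality, applied to each term at level $\varepsilon/(n+1)$, gives $\mathbb P(|\mu_n(\psi_n)|>\varepsilon)\le e^{-2u}$.

Apply Theorem 2.1 to this event with $j=n$. Since $D_n\le\varepsilon+T/N_1$, the result follows. ∎

The first term of the minimum is of the type obtained in [4]. Section 4 shows that, for fixed small $\varepsilon$ and $\delta$, the minimum has in general the correct exponential order.

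### 2.3 Selection with bounded offspring

The logarithms come from the Poisson tails of multinomial offspring numbers. They disappear when these numbers are bounded.

**Proposition 2.3.** *Replace the selection of islands by any rule that gives each island at most $\beta\ge1$ children, the children still being drawn independently from $\tilde M_p$ given their parents. Then the second bounds of Theorem 2.1 and Corollary 2.2 hold with $\ell_j(u)$ replaced by $u/\beta^j$, where $j=n$ in the corollary.*

*Proof.* With the notation of Theorem 2.1, put $\Pi_p(s)=\prod_i\big(1+(e^s-1)h_p^i\big)$ for $s\ge0$, so that $\Pi_n(s)=e^{sT}$. Given $\mathcal F_{p-1}$ and the parents $a(i)$, the expectation of $\Pi_p(s)$ is
$$\prod_i\big(1+(e^s-1)h_{p-1}^{a(i)}\big)\le\Pi_{p-1}(s)^\beta\le\Pi_{p-1}(\beta s).$$
The last step is Jensen's inequality $(1-h+he^s)^\beta\le1-h+he^{\beta s}$. For $p=n-j$ and $s=u$, the left side is at most $\exp(N_1e^{-u})$. Hence $\mathbb E[e^{uT/\beta^j}\mid\mathcal F_{n-j-1}]\le\exp(N_1e^{-u})$, and we conclude as before. ∎

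Stratified and systematic selection place one point in each unit cell of $[0,N_1]$, and give island $a$ the points of an interval of length $N_1W^a\le g$. Thus $\beta=g+2$ is admissible. For these rules and fixed $\varepsilon>0$, there is $c>0$ such that $\mathbb P(D_n\ge\varepsilon)\le e^{-cN_1N_2}$ for all large $N_2$.

## 3 Large deviation analysis of the algorithm

We return to multinomial selection, and determine the exact exponential rates.

### 3.1 Notations and assumptions

Throughout Sections 3 and 4 we assume the following condition (R).

- **(R1)** The spaces $\mathsf E^\Theta$ and $\mathsf E^X$ are compact metric, and the $G_p$ are continuous.
- **(R2)** There is a probability measure $\lambda$ of full support on $\mathsf E^X$ such that $\eta^X_\theta(dx)=m_0(\theta,x)\lambda(dx)$ and $M^X_{\theta,p}(x,dx')=m_p(\theta,x,x')\lambda(dx')$, with all $m_p$ continuous and positive.
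- **(R3)** For every $p\ge0$ and every nonempty open $O\subset\mathsf E^\Theta$, we have $\inf_yM_p^\Theta(y,O)>0$.

Finite models with positive initial laws and transition matrices satisfy (R). The label space may be a single point.

Let $\|\mu-\nu\|$ be the supremum of $|\mu(\psi)-\nu(\psi)|$ over the 1-Lipschitz functions $\psi$ bounded by one. Adding the distance between labels makes $\overline{\mathsf E}$ a compact metric space. We give $\mathcal P(\overline{\mathsf E})$ the weak topology.

The *defect* and the *cost* of a step from $y\in\overline{\mathsf E}_{p-1}$ to $z=(\theta,\mu)$ are
$$\Delta_p(y,z)=\|\mu-\Phi_p(y,\theta)\|,\qquad \mathcal C_p(y,z)=\mathrm{Ent}\big(\mu\mid\Phi_p(y,\theta)\big).$$
The defect is a continuous function. We call a step *exact* if its defect is zero.

**Definition 3.1.** For $0\le j\le n+1$, let $S_j$ be the set of endpoints $z_n$ of the paths $(z_{n-j},\dots,z_n)$ whose $j$ steps are all exact.

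These sets are compact, and
$$\overline{\mathsf E}=S_0\supset S_1\supset\dots\supset S_{n+1}.$$
The last one consists of the pairs $(\theta_n,\eta^X_{\theta_{0:n},n})$, and by (R3) it is the support of $\overline\eta_n$. A point of $S_j\setminus S_{j+1}$ is an output that no environment produces. It can be explained by a sampling accident at time $n-j$, but not by earlier accidents alone.

### 3.2 Preliminary estimates

**Lemma 3.2.** *Fix $p\ge0$. The function $\mathcal C_p$ is lower semicontinuous. Moreover, each inequality below holds for all large $N_2$, with constants and neighbourhoods independent of $N_2$.*

*(a) For $r>0$, we have $\sup_y\tilde M_p(y,\{\Delta_p(y,\cdot)>r\})\le e^{-N_2r^2/16}$.*

*(b) If the step $(y,z)$ is exact and $U$ is a neighbourhood of $z$, there are $c>0$ and a neighbourhood $V$ of $y$ such that $\tilde M_p(\cdot,U)\ge c$ on $V$.*

*(c) If $U$ is open and nonempty, there is $C$ such that $\tilde M_p(\cdot,U)\ge e^{-CN_2}$ everywhere.*

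*(d) If $b<\mathcal C_p(y,z)$, there are neighbourhoods $V$ of $y$ and $U$ of $z$ such that $\tilde M_p(\cdot,U)\le e^{-bN_2}$ on $V$.*

*(e) If $b>\mathcal C_p(y,z)$ and $U$ is a neighbourhood of $z$, there is a neighbourhood $V$ of $y$ such that $\tilde M_p(\cdot,U)\ge e^{-bN_2}$ on $V$.*

*Proof.* By the Arzelà–Ascoli theorem, the functions defining $\|\cdot\|$ have a finite $r/4$-net for the supremum norm. Hoeffding's inequality at level $r/2$ then bounds the probability in (a) by $C(r)e^{-N_2r^2/8}$. This proves (a), even conditionally on the new label.

For (b), choose $r$ such that $U$ contains the ball of radius $2r$ about $z=(\theta,\mu)$. By continuity, there are open sets $V\ni y$ and $O\ni\theta$ such that $(\theta',\Phi_p(y',\theta'))$ is at distance less than $r$ from $z$ for all $(y',\theta')\in V\times O$. By the conditional form of (a), we can take $c=\frac12\inf_{y'}M^\Theta_p(y',O)$.

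By (R1) and (R2), $\Phi_p(y,\theta)$ has a density $\varphi_p(y,\theta,\cdot)$ with respect to $\lambda$ that is positive and jointly continuous. Hence $\kappa(y,z)=\mu(\log\varphi_p(y,\theta,\cdot))$ is continuous and bounded. Let $\Sigma_{N_2}$ be the law of the empirical measure of $N_2$ independent samples from $\lambda$. Then
$$\mathcal C_p(y,z)=\mathrm{Ent}(\mu\mid\lambda)-\kappa(y,z),\qquad 
\tilde M_p(y,dz)=e^{N_2\kappa(y,z)}\,M_p^\Theta(y,d\theta)\,\Sigma_{N_2}(d\mu). \tag{6}$$
The first identity gives lower semicontinuity.

On a small product neighbourhood of $(y,z)$, the function $\kappa$ is as close as we wish to $\kappa(y,z)$. By (R3), the probability that the label falls in this neighbourhood lies between a positive constant and one. Thus (d) and (e) follow from (6) and Sanov's theorem for $\Sigma_{N_2}$.

Finally, finite mixtures of normalized restrictions of $\lambda$ to small balls are dense in $\mathcal P(\mathsf E^X)$ and have finite entropy. Since $\kappa$ is bounded, the same argument gives (c). ∎

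**Proposition 3.3.** *Let $0\le j\le n$ and $\varepsilon,\delta>0$. Let $T$ be the number of islands at time $n$ at distance more than $\varepsilon$ from $S_{j+1}$. There is $c>0$ such that $\mathbb P(T\ge1)\le g^jN_1e^{-2cN_2}$ for large $N_2$, and*
$$\limsup\frac{\log\mathbb P(T\ge\delta N_1)}{N_1L_j}\le\begin{cases}-\delta&\text{if }j\ge1,\\-c\,\delta&\text{if }j=0.\end{cases}$$

*Proof.* There is $r>0$ such that every path $(z_{n-j-1},\dots,z_n)$ whose defects are all at most $r$ ends within $\varepsilon$ of $S_{j+1}$. Otherwise a limit of counterexamples would be an exact path ending outside $S_{j+1}$.

By Lemma 3.2(a), a lone island started from any state at time $n-j-1$ therefore ends at distance more than $\varepsilon$ from $S_{j+1}$ with probability at most $(j+1)e^{-N_2r^2/16}$. Apply Theorem 2.1 with $u=cN_2$ and $c=r^2/64$, and use (4). ∎

The lower bounds use the following elementary fact.

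> **(F)** If $\sum_{k=1}^Kw_k\delta_{y_k}$ belongs to an open set $\mathcal O\subset\mathcal P(\overline{\mathsf E})$, there are neighbourhoods $U_k$ of the $y_k$ such that, for large $N_1$, we have $\Lambda_n\in\mathcal O$ whenever disjoint groups of $\lfloor w_kN_1\rfloor$ islands lie in the sets $U_k$.

**Proposition 3.4.** *Let $\mathcal O$ be a neighbourhood of the probability measure $\sum_{k=1}^Kw_k\delta_{y_k}$, where $y_k\in S_{j_k}$ and $1\le j_k\le n+1$. Then*
$$-\log\mathbb P(\Lambda_n\in\mathcal O)\le N_1\sum_kw_kL_{j_k}+O(N_1+N_2).$$

*Proof.* For each $k$, choose an exact path $y_{k,j_k},\dots,y_{k,0}=y_k$ with $y_{k,l}\in\overline{\mathsf E}_{n-l}$. Take $U_{k,0}=U_k$ from (F). Lemma 3.2(b) gives successively open neighbourhoods $U_{k,l}$ of $y_{k,l}$, and a constant $c\in(0,1)$, such that
$$\tilde M_{n-l}(\cdot,U_{k,l})\ge c\quad\text{on }U_{k,l+1},\qquad 0\le l<j_k .$$
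We prescribe the group sizes
$$q_{k,0}=\lfloor w_kN_1\rfloor,\qquad q_{k,l}=\lceil N_1/L_{j_k-l}\rceil\quad(1\le l\le j_k).$$
For $l\ge1$ these are $o(N_1)$. For each $l$ we can therefore fix disjoint groups of indices of sizes $q_{k,l}$. We require that, at time $n-l$, all the islands of the $k$-th group lie in $U_{k,l}$. These requirements together imply $\Lambda_n\in\mathcal O$.

Condition on a past that meets the earlier requirements. The islands of the next generation are then independent. We bound the contribution of each group to minus the logarithm of the probability.

*The accident, $l=j_k$.* If $j_k=n+1$, the requirement holds automatically. Otherwise each island succeeds with probability at least $e^{-CN_2}$, by Lemma 3.2(c). The contribution is at most $CN_2\lceil N_1/N_2\rceil\le C(N_1+N_2)$.

*The spreading, $l<j_k$.* By (3), each island chooses its parent in the previous group, and then lands in $U_{k,l}$, with probability at least
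$$\frac{c\,q_{k,l+1}}{gN_1}\ge\frac{c}{g\,L_{j_k-l-1}} .$$
The contribution is at most $q_{k,l}\big(L_{j_k-l}+\log(g/c)\big)$. This is $O(N_1+N_2)$ when $l\ge1$, and at most $w_kN_1L_{j_k}+O(N_1)$ when $l=0$.

Summing over $k$ and $l$ completes the proof. ∎

### 3.3 Many islands: the hierarchy of speeds

Put $\mathcal C_*(z)=\min_y\mathcal C_n(y,z)$, which is lower semicontinuous by (6). For $\Gamma\in\mathcal P(\overline{\mathsf E})$, define $I_0(\Gamma)=\Gamma(\mathcal C_*)$ and, for $1\le j\le n$,
$$I_j(\Gamma)=\begin{cases}\Gamma(S_j\setminus S_{j+1})&\text{if }\Gamma(S_j)=1,\\+\infty&\text{otherwise.}\end{cases}$$

**Theorem 3.5.** *Assume (R). Let $0\le j\le n$, and suppose that $N_2=o(N_1L_j)$. Then $\Lambda_n$ satisfies the LDP with speed $N_1L_j$ and rate function $I_j$. In particular, all $n+1$ principles hold when $N_1=N^\alpha$ and $N_2=N^{1-\alpha}$ with $1/2\le\alpha<1$.*

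*Proof. Upper bound for $j\ge1$.* Let $i\in\{j-1,j\}$, and suppose that $0<\delta<\Gamma(\overline{\mathsf E}\setminus S_{i+1})$. For some $\varepsilon>0$, the open set of points at distance more than $\varepsilon$ from $S_{i+1}$ has $\Gamma$-measure greater than $\delta$. The measures with this property form an open neighbourhood of $\Gamma$, whose probability is bounded by Proposition 3.3.

Taking $i=j$ gives the bound when $\Gamma(S_j)=1$. When $\Gamma(S_j)<1$, take $i=j-1$ and use $L_{j-1}/L_j\to\infty$.

*Lower bound for $j\ge1$.* Let $I_j(\Gamma)=\delta<\infty$, and let $\mathcal O$ be an open neighbourhood of $\Gamma$. Approximate separately the restrictions of $\Gamma$ to $S_j\setminus S_{j+1}$ and to $S_{j+1}$. This gives a finitely supported measure in $\mathcal O$ with masses $\delta$ and $1-\delta$ on these two sets. By Proposition 3.4,
$$-\log\mathbb P(\Lambda_n\in\mathcal O)\le N_1\big(\delta L_j+(1-\delta)L_{j+1}\big)+O(N_1+N_2)=(\delta+o(1))N_1L_j .$$

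*Upper bound for $j=0$.* Let $f\le\mathcal C_*$ be continuous, and let $\varepsilon>0$. By Lemma 3.2(d), each pair $(y,z)$ has a neighbourhood $V\times U$ such that $f\le f(z)+\varepsilon$ on $U$ and $\tilde M_n(\cdot,U)\le e^{-N_2(f(z)-\varepsilon)}$ on $V$. A finite subcover gives $\sup_y\tilde M_n(e^{N_2f})(y)\le Ce^{2\varepsilon N_2}$. By conditional independence of the islands,
$$\mathbb E\,e^{N_1N_2\Lambda_n(f)}\le C^{N_1}e^{2\varepsilon N_1N_2}.$$
By Markov's inequality, the neighbourhood $\{\Gamma':\Gamma'(f)>\Gamma(f)-\varepsilon\}$ satisfies the upper bound with $b=\Gamma(f)-3\varepsilon$. We conclude by letting $f$ increase to $\mathcal C_*$ and $\varepsilon$ decrease to zero.

*Lower bound for $j=0$.* Let $I_0(\Gamma)<\infty$ and $\varepsilon>0$. By the strong law of large numbers, any open neighbourhood $\mathcal O$ of $\Gamma$ contains a finitely supported measure $\sum w_k\delta_{y_k}$ with $\sum w_k\mathcal C_*(y_k)\le I_0(\Gamma)+\varepsilon$. Take $U_k$ from (F). By Lemma 3.2(e), there are nonempty open sets $V_k$ on which $\tilde M_n(\cdot,U_k)\ge e^{-N_2(\mathcal C_*(y_k)+\varepsilon)}$.

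As in Proposition 3.4, require $\lceil N_1/N_2\rceil$ islands in each $V_k$ at time $n-1$, and then $\lfloor w_kN_1\rfloor$ islands in $U_k$ at time $n$. Each of the latter finds a parent in $V_k$ with probability at least $1/(gN_2)$. Therefore
$$-\log\mathbb P(\Lambda_n\in\mathcal O)\le N_1N_2\,(I_0(\Gamma)+2\varepsilon)+O(N_1\log N_2+N_2).\qquad∎$$

For $j\ge1$, the rate function contains no entropy. It depends on the model only through the sets $S_j$ and $S_{j+1}$, so the tails of scalar estimates can be computed explicitly.

**Corollary 3.6.** *Assume (R). Let $f$ be continuous on $\overline{\mathsf E}$, and put $a_i=\max_{S_i}f$. Let $1\le j\le n$ and $a_{j+1}<t<a_j$. In whatever way $N_1$ and $N_2$ tend to infinity,*
$$-\log\mathbb P(\Lambda_n(f)\ge t)\asymp N_2+N_1L_j . \tag{7}$$
*If moreover $N_2=o(N_1L_j)$, then*
$$-\log\mathbb P(\Lambda_n(f)\ge t)\sim\frac{t-a_{j+1}}{a_j-a_{j+1}}\;N_1L_j . \tag{8}$$

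*Proof.* Apply Proposition 3.4 to the Dirac mass at a maximizer of $f$ on $S_j$. This shows that the left side of (7) is $O(N_2+N_1L_j)$.

Conversely, choose $t'\in(a_{j+1},t)$ and $\varepsilon>0$ such that $f\le t'$ within distance $\varepsilon$ of $S_{j+1}$. With $T$ as in Proposition 3.3, the event $\Lambda_n(f)\ge t$ implies $T\ge\delta N_1$, where $\delta=(t-t')/(a_0-t')>0$. When $N_1L_j\ge N_2$, we use the second bound of that proposition. Otherwise $N_1\le N_2$, so that $\log N_1=o(N_2)$, and we use the first. This proves (7).

If $I_j(\Gamma)=\delta<\infty$, then $\Gamma(f)\le\delta a_j+(1-\delta)a_{j+1}$. For every $\delta\in[0,1]$, equality holds for a mixture of two Dirac masses. Hence the infima of $I_j$ over $\{\Gamma(f)\ge t\}$ and over $\{\Gamma(f)>t\}$ both equal $(t-a_{j+1})/(a_j-a_{j+1})$. Theorem 3.5 now gives (8). ∎

### 3.4 Few islands: Steiner trees

When the islands are few, spreading an accident costs much less than creating it. Several outputs can then share the cost of an accident in a common ancestor.

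Let $F=\{y_1,\dots,y_K\}\subset\overline{\mathsf E}$. Consider a finite tree with its root at level $-1$ and with $K$ numbered leaves, all at level $n$. Write $|v|$ for the level of a vertex and $v^-$ for its parent. An assignment of states $z_v\in\overline{\mathsf E}_{|v|}$ has *action*
$$\mathcal A(z)=\sum_{v\ne\text{root}}\mathcal C_{|v|}(z_{v^-},z_v).$$
It *spans* $F$ if the $k$-th leaf carries $y_k$ for every $k$, and every step into a leaf is exact. Let $\mathrm{St}(F)\in[0,\infty]$ be the infimum of the action over all trees and all assignments spanning $F$. Define
$$J(\Gamma)=\sup\{\mathrm{St}(F):F\subset\operatorname{supp}\Gamma\text{ finite and nonempty}\}.$$

**Theorem 3.7.** *Assume (R), and suppose that $N_1\to\infty$ and $N_1\log N_1=o(N_2)$. Then $\Lambda_n$ satisfies the LDP with speed $N_2$ and rate function $J$. This applies when $N_1=N^\alpha$ and $N_2=N^{1-\alpha}$ with $0<\alpha<1/2$.*

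*Proof. Lower bound.* Let $J(\Gamma)<\infty$ and $\varepsilon>0$. An open neighbourhood $\mathcal O$ of $\Gamma$ contains a measure $\sum w_k\delta_{y_k}$ carried by a finite set $F\subset\operatorname{supp}\Gamma$. Choose a tree and an assignment spanning $F$, with action at most $J(\Gamma)+\varepsilon$.

Give the leaves the neighbourhoods of (F). Working towards the root, choose a neighbourhood $U_v$ of each $z_v$ so that the following bounds hold on $U_{v^-}$.

- If $v$ is a leaf, then $\tilde M_n(\cdot,U_v)\ge c$. This is possible by Lemma 3.2(b).
- If $v$ is any other non-root vertex, then $\tilde M_{|v|}(\cdot,U_v)\ge e^{-b_vN_2}$, where $\sum b_v\le J(\Gamma)+2\varepsilon$. This is possible by Lemma 3.2(e).

At a vertex with several children we intersect the neighbourhoods that they require.

Attach one island index to each internal vertex, and $\lfloor w_kN_1\rfloor$ indices to the $k$-th leaf, all distinct within a level. Require each of these islands at levels $0,\dots,n$ to choose the parent prescribed by the tree and to land in its neighbourhood. By (3),
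$$\mathbb P(\Lambda_n\in\mathcal O)\ge c^{N_1}(gN_1)^{-N_1-Kn}\,e^{-N_2(J(\Gamma)+2\varepsilon)}.$$
The prefactor is $e^{-o(N_2)}$, which proves the lower bound.

*Upper bound.* Let $b<J(\Gamma)$, and choose $F=\{y_1,\dots,y_K\}\subset\operatorname{supp}\Gamma$ with $\mathrm{St}(F)>b$. There are finitely many trees $\tau$ with $K$ leaves. Let $\mathcal K_\varepsilon(\tau)$ be the compact set of assignments in which the $k$-th leaf is at distance at most $\varepsilon$ from $y_k$, and every step into a leaf has defect at most $\varepsilon$.

As $\varepsilon\downarrow0$, the compact sets $\mathcal K_\varepsilon(\tau)\cap\{\mathcal A\le b\}$ decrease to the empty set. We can therefore fix $\varepsilon>0$ such that $\mathcal A>b$ on every $\mathcal K_\varepsilon(\tau)$, and such that the open balls of radius $\varepsilon$ about the $y_k$ are disjoint. Each of these balls has $\Gamma$-measure greater than some $w>0$. Let $\mathcal O$ be the open set of measures with this property.

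By Lemma 3.2(a) and Theorem 2.1 with $j=0$, the probability that at least $wN_1$ islands have a defect larger than $\varepsilon$ at the last step is at most $e^{-c'N_1N_2}$, for some $c'>0$ and all large $N_2$. This is negligible at speed $N_2$, because $N_1\to\infty$.

Outside this event, $\Lambda_n\in\mathcal O$ implies that each ball contains an island whose last defect is at most $\varepsilon$. After identifying the copies of $\partial$, the ancestors of these $K$ islands form a tree $\tau$, and their states form a point of $\mathcal K_\varepsilon(\tau)$.

By Lemma 3.2(d), each point of $\mathcal K_\varepsilon(\tau)$ has a product neighbourhood $\prod_vU_v$ such that $\tilde M_{|v|}(\cdot,U_v)\le e^{-b_vN_2}$ on $U_{v^-}$, with $\sum_vb_v>b$. Finitely many such products cover $\mathcal K_\varepsilon(\tau)$.

Fix one product, and fix the island indices of the non-root vertices, distinct within each level. By conditional independence within each generation, the probability that these islands have the prescribed parents and lie in the sets $U_v$ is at most $e^{-bN_2}$. There are at most $N_1^{K(n+1)}$ choices of indices. Thus
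$$\mathbb P(\Lambda_n\in\mathcal O)\le e^{-c'N_1N_2}+C\,N_1^{K(n+1)}e^{-bN_2},$$
and $\log N_1=o(N_2)$ completes the proof. ∎

The function $J$ depends only on the support of $\Gamma$. For continuous $f$, it follows from the definition that
$$\inf\{J(\Gamma):\Gamma(f)\ge t\}=\inf\{\mathrm{St}(\{z\}):f(z)\ge t\},$$
and likewise with strict inequalities. In this regime, moving the whole estimate has the same exponential cost as moving a single ancestral line whose last step is exact.

### 3.5 Time uniform version

Suppose that the kernels and the potentials do not depend on time. Then $S_j$ and $S_{j+1}$ do not depend on the horizon as long as $n\ge j+2$.

**Corollary 3.8.** *Consider a time homogeneous model satisfying (R). Fix $j\ge1$ with $N_2=o(N_1L_j)$, and let $f$ and $t$ be as in Corollary 3.6 for a horizon $n\ge j+2$. Then (8) holds uniformly in $n\ge j+2$. Moreover, the first time $\tau_t\ge j+2$ at which $\Lambda_n(f)\ge t$ satisfies*
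$$\frac{\log\tau_t}{N_1L_j}\longrightarrow\delta_t:=\frac{t-a_{j+1}}{a_j-a_{j+1}}\qquad\text{in probability.}$$

*Proof.* The proof of (8) uses only the steps at times $n-j-1,\dots,n$, and its estimates are uniform in the configuration at time $n-j-2$. Hence, uniformly in $n\ge j+2$ and in the past,
$$\mathbb P(\Lambda_n(f)\ge t\mid\mathcal F_{n-j-2})=\exp\big(-(\delta_t+o(1))N_1L_j\big).$$
A union bound gives $\mathbb P(\log\tau_t\le(\delta_t-\varepsilon)N_1L_j)\to0$. Successive conditioning at the multiples of $j+2$ gives
$$\mathbb P\big(\tau_t>(j+2)k\big)\le\big(1-e^{-(\delta_t+o(1))N_1L_j}\big)^k.$$
This tends to zero for $k=\lceil e^{(\delta_t+\varepsilon)N_1L_j}\rceil$. ∎

Two questions are not settled here. Between the regimes of Theorems 3.5 and 3.7, we obtain only the order (7). Also, a threshold $t<a_{n+1}$ can be exceeded through the labels alone, with probability at least $e^{-CN_1}$ by Lemma 3.2(b). We do not identify the rate function at this speed $N_1$.

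## 4 Examples of application

We first give a criterion for the intervals $(a_{j+1},a_j)$ to be nonempty, and then apply the results to two models.

Let $\psi$ be continuous on $\mathsf E^X$, and let $f(\theta,\mu)=\mu(\psi)$. Then $\Lambda_n(f)$ is the average of $\psi$ over all the particles. For frozen labels $\theta_{n-j:n}$, put
$$Q\psi(x)=\mathbb E\Big[\psi(X_n)\prod_{p=n-j}^{n-1}G_p(\theta_p,X_p)\ \Big|\ X_{n-j}=x\Big].$$

**Proposition 4.1.** *Assume (R), and let $1\le j\le n$. If the function $Q\psi/Q1$ is nonconstant for every choice of $\theta_{n-j:n}$, then $a_{j+1}<a_j$.*

*Proof.* An exact path with labels $\theta_{n-j:n}$ that starts from the measure $\nu$ ends at a point where $f=\nu(Q\psi)/\nu(Q1)$. The value $a_{j+1}$ is attained by such a path in which $\nu$ is itself the result of an exact step. By (R2), this $\nu$ has full support.

Thus $a_{j+1}$ is an average of the continuous nonconstant function $Q\psi/Q1$ under a measure of full support, and it is strictly less than the maximum of this function. Starting instead from a Dirac mass shows that the maximum is at most $a_j$. ∎

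So all $n$ iterated logarithmic speeds occur, unless along some label path the quenched estimate of $\psi$ forgets its starting point exactly.

The criterion also shows that Corollary 2.2 is sharp. If $\psi$ has oscillation at most one, then $\Lambda_n(f)\le a_{n+1}+D_n$. Combining (7) with Corollary 2.2, we get
$$-\log\mathbb P(D_n\ge\varepsilon)\asymp N_2+N_1L_n\qquad\text{for }0<\varepsilon<a_n-a_{n+1}.$$

**The two-state process.** In the model (1), take $\psi(x)=x$. An exact step maps the mean $m$ to $\rho m+\theta'$. With $s=\sigma/(1-\rho)<1$, this gives
$$a_j=s+(1-s)\rho^j\quad(0\le j\le n),\qquad a_{n+1}=s(1-\rho^{n+1}).$$
Each time the excess of the threshold over $s$ is multiplied by $\rho$, the speed acquires one more logarithm, up to $n$ of them. For $\sigma=0$ and $j=n$, formula (8) is (2).

We also check the variance announced in Section 1.1. For $\sigma=0$, put $v_p=\mathbb E[\mu_p^1(\psi)^2]$ and $V_p=\mathbb E[\bar X_p^2]$, with $v_{-1}=V_{-1}=0$. Conditioning on the past gives $v_p\le\rho^2v_{p-1}+1/N_2$ and $V_p\le\rho^2V_{p-1}+v_p/N_1$. Hence
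$$V_n\le\frac1{(1-\rho^2)^2N_1N_2}.$$

**A mobile subject to an unknown force.** Consider the following compact version of the mobile of [10]. On the two-dimensional torus, let $X_0$ be uniform and
$$X_p=X_{p-1}+v+\Theta_p+B_p .$$
Here $v$ is a known velocity, and the $B_p$ are independent nondegenerate Gaussian vectors. The force $\Theta_p$ is a Markov chain on a compact subset of $\mathbb R^2$ satisfying (R3). The potentials are any continuous positive likelihoods. Then (R) holds.

The Fourier coefficients of a wrapped Gaussian law never vanish, so each $M^X_{\theta,p}$ is injective on continuous functions, and so is $Q$. If $Q\psi/Q1$ equals a constant $a$, then $Q(\psi-a)=0$, and hence $\psi=a$. Proposition 4.1 therefore gives $a_1>\dots>a_{n+1}$ for every nonconstant continuous $\psi$ and every record of observations.

Finally, take the budget $N_1=N^\alpha$, $N_2=N^{1-\alpha}$ with $0<\alpha<1$. In both examples, by (7), the probability of exceeding a threshold in $(a_{j+1},a_j)$, with $1\le j\le n$, has a logarithm of order
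$$-\big(N^{1-\alpha}+N^\alpha\underbrace{\log\cdots\log}_{j\text{ times}}N\big).$$
The balanced choice $\alpha=1/2$, which minimizes the order of the $\mathbb L^p$ bound of [10], is the choice that makes these errors most likely. With stratified or systematic selection of the islands, Proposition 2.3 bounds their probability by $e^{-cN}$ for every $\alpha$ and all large $N$.
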